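# A barrier approach to vector quasi-equilibrium problems: Approximate saddle points and gap function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a gap function for vector quasi-equilibrium problems with finite-dimensional image, whose data are continuous and cone-convex in the second variable. Its value is given by one convex program in the multipliers. In reflexive spaces it requires no constraint qualification or other regularity condition, and the ordering cone may be any closed or open convex cone with pointed closure. In Hilbert spaces, for data of class $C^k$ with $2\le k<\infty$, a power of it is of class $C^k$ outside the set of feasible points that admit an irregular linear separation. This set is empty under the regularity hypotheses of the gap function theorem of Mastroeni, Panicucci, Passacantando and Yao.

**Keywords:** Vector quasi-equilibrium problems, image space, gap function, barrier.

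## 1 Introduction

Gap functions turn variational inequalities and equilibrium problems into minimization problems [8, 9, 17]. To be useful they should vanish exactly at the solutions, be computable, and be differentiable. These requirements are hard to combine when there are several criteria and the feasible set moves with the unknown.

We consider the vector quasi-equilibrium problem ($VQEP$):
$$\text{find } x\in K(x)\quad s.t.\quad -f(x,y)\notin C\setminus\{0\},\quad \forall y\in K(x):=\{y\in X:\ g(x,y)\in D\}.$$
Here $X$ is a Banach space, $f:X\times X\to\mathbb R^p$ satisfies $f(x,x)=0$, and $g:X\times X\to\mathbb R^m$. The set $D$ is a closed convex cone, and $C$ is a convex cone such that $cl\,C$ is pointed and $C_0:=C\setminus\{0\}\neq\emptyset$. We write $Sol$ for the solution set and put $K^0:=\{x: x\in K(x)\}$. A closed cone $C$ gives Pareto solutions, and an open one gives weak solutions. Vector optimization is a special case. So are the quasi vector variational inequalities of Stampacchia ($QVVI$) and Minty ($QMVVI$), where $f(x,y)=T(x)(y-x)$ and $f(x,y)=T(y)(y-x)$, respectively.

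Mastroeni, Panicucci, Passacantando and Yao [18] introduced the function
$$\psi(x):=\min_{(\mu,\lambda)\in C^*\times D^*,\ \|(\mu,\lambda)\|=1}\ \sup_{y\in X}\,[-\langle\mu,f(x,y)\rangle+\langle\lambda,g(x,y)\rangle].$$
Let $\Omega$ be its zero set in $K^0$. Their Theorem 4.1 states that $\psi$ is a gap function on $K^0$, under cone-convexity and one of the following conditions.

- **(R1)** $C=\mathbb R^p_+$ and, for each $x\in\Omega$ and each $i$, some $y$ satisfies $g(x,y)\in int\,D$ and $f_j(x,y)<0$ for all $j\ne i$.
- **(R2)** $C$ is open and, for each $x\in\Omega$, the extended image (see Section 2) has nonempty interior and $0\in ri\,(g(x,X)-D)$.

They point out that $\psi$ is not differentiable in general, and that a regularization gives directional differentiability.

Guu and Li [11] extended this approach to variable orderings and obtained error bounds under strong monotonicity. Nonlinear scalarization is used in [16]. For scalar problems with moving constraints, the regularized gap function is nonsmooth in general, and is differentiable under extra assumptions such as uniqueness of the multipliers [13, 2]. The merit functions for vector problems in [5, 22, 12] concern fixed feasible sets and weak solutions, and in general are only directionally differentiable. The smoothing in [6] is differentiable, but it only approximates the merit function.

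In this paper we replace $\psi$ by a function $\Psi$, defined on all of $X$. Its value at $x$ is obtained from $f(x,\cdot)$ and $g(x,\cdot)$ by one convex program in the multipliers and two further scalars. We assume that the data are cone-convex and continuous in $y$, and that $C$ fulfils a condition, (A1) below, which holds for all closed and all open cones. We prove the following.

1. If $X$ is reflexive, $\Psi$ is a gap function with no regularity assumption. In an arbitrary Banach space, it is a gap function under (R1) or (R2) (Theorem 4.1).
2. If $X$ is a Hilbert space and the data are $C^k$, $2\le k\le\infty$, then $\exp(-1/\Psi)$ is $C^k$ outside the closed set $\Sigma$ of points of $K^0$ that admit an irregular separation. For finite $k$, so is a power of $\Psi$. Neither uniqueness of the multipliers nor strict complementarity is needed. Under (R1) or (R2), $\Sigma$ is empty (Theorem 5.1 and Corollary 5.1).
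3. Reflexivity, the condition on $C$, the exponent of the power and the exclusion of the non-solutions in $\Sigma$ are sharp, in the senses of Propositions 4.3 and 5.3.

To our knowledge, no earlier gap function for $VQEP$ has the first two properties together. In $\mathbb R^n$ every closed set is the zero set of some smooth function, so the interest of the second property lies in the way $\Psi$ is computed.

Several ingredients are known. The proximal term is due to Fukushima [8]. For closed cones, our normalization of the multipliers is dual to Benson's efficiency test [1]. Replacing a constraint qualification by sequences of multipliers is classical in convex programming [23]. The quotient that defines $\Psi$ is modelled on Karmarkar's potential [15] and uses self-concordant barriers [19]. Our derivative estimates are of the type satisfied by the regularized distance [21, Ch. VI].

Section 2 deals with separation in the image space, and Section 3 with approximate saddle points. Section 4 introduces $\Psi$, and Section 5 studies its differentiability.

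We denote by $cl$, $int$, $ri$, $rbd$ and $conv$ the closure, interior, relative interior, relative boundary and convex hull. The positive polar of a cone $C$ is $C^*$, the Euclidean norm is $|\cdot|$, and $\nabla^j$ is the $j$-th Fréchet derivative. The letters $c,c_j$ denote positive constants, which may change from line to line.

## 2 Normalized separation in the image space

Put
$$A(x,y):=(-f(x,y),g(x,y)),\qquad \mathcal H:=C_0\times D,\qquad \mathcal H^*=C^*\times D^*.$$
The extended image is $\mathcal E(x):=A(x,X)-cl\,\mathcal H$. Multipliers are written $w=(\mu,\lambda)$. Unless otherwise stated, we assume:

- **(A1)** $C_0+cl\,C\subseteq C_0$, and $C_0$ is a countable union of closed sets.
- **(A2)** For all $x\in X$ and $w\in\mathcal H^*$, the function $\langle w,A(x,\cdot)\rangle$ is concave and continuous.

**Remark 2.1.** Closed cones and open cones satisfy (A1). The concavity in (A2) is the cone-convexity of [18]. There it is stated on $\Omega$, although the proof uses it at every solution. Continuity is not required in [18], and is automatic when $X$ is finite-dimensional.

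**Proposition 2.1.** *There is a nonempty closed convex set $\Lambda\subseteq C^*$, with $\Lambda+C^*\subseteq\Lambda$, such that*
$$C_0=\{u:\gamma(u)>0\},\qquad\text{where }\ \gamma(u):=\inf_{\mu\in\Lambda}\langle\mu,u\rangle. \tag{1}$$
*If $C$ is closed, one can take $\Lambda=e+C^*$ with $e\in int\,C^*$. If $C$ is open, one can take $\Lambda=\{\mu\in C^*:\langle\mu,e\rangle\ge1\}$ with $e\in C$.*

**Proof.** Fix $e\in int\,C^*$, so that $\langle e,u\rangle\ge c|u|$ on $cl\,C$. Write $C_0=\bigcup_{n\ge1}Q_n$ with $Q_n$ compact, and choose $t_n>0$ with $\langle e,\cdot\rangle\ge n$ on $t_nQ_n$. The set $Q:=\bigcup_nt_nQ_n$ is closed. Put
$$\Lambda:=\{\mu\in C^*:\langle\mu,q\rangle\ge1,\ \forall q\in Q\}.$$
Then $e\in\Lambda$, and $\gamma>0$ on $C_0$.

By (A1), $B:=conv\,Q+cl\,C\subseteq C_0$. We check that $B$ is closed. By Carathéodory's theorem, a convergent sequence in $B$ has the form $\sum_{i=0}^p\alpha_{in}q_{in}+u_n$, with convex weights $\alpha_{in}$, $q_{in}\in Q$ and $u_n\in cl\,C$. Pairing with $e$ shows that every summand is bounded, so we may assume that the summands and the weights converge. If $\lim_n\alpha_{in}>0$, then $q_{in}$ converges in $Q$. Otherwise the limit of $\alpha_{in}q_{in}$ lies in $cl\,C$. Hence the limit of the sequence lies in $B$.

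Let $u\notin C_0$ and $s>0$. Since $su\notin B$, some $\mu$ satisfies $\langle\mu,su\rangle<\beta:=\inf_B\langle\mu,\cdot\rangle$. Necessarily $\mu\in C^*$ and $\beta\ge0$. After adding a small multiple of $e$ to $\mu$ and rescaling, we may assume $\beta=1$. Then $\mu\in\Lambda$ and $\gamma(u)<1/s$. Since $s$ is arbitrary, (1) follows.

If $C$ is closed and $\Lambda=e+C^*$, then $\gamma=\langle e,\cdot\rangle$ on $C$ and $\gamma=-\infty$ elsewhere. Let $C$ be open. For $u\in C$ we have $u-\delta e\in C$ for some $\delta>0$, so $\gamma(u)\ge\delta$. For $u\notin C$ there is $\mu\in C^*\setminus\{0\}$ with $\langle\mu,u\rangle\le0$, and a multiple of $\mu$ lies in $\Lambda$. □

We fix such a set $\Lambda$, using the explicit choices when $C$ is closed or open. Put
$$M:=\Lambda\times D^*,\qquad \delta_0:=dist(0,M)>0,\qquad L:=\mathcal H^*\cap(-\mathcal H^*).$$
Since $M+\mathcal H^*\subseteq M\subseteq\mathcal H^*$, the lineality space of $M$ is $L$.

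**Definition 2.1.** *A multiplier $w\in\mathcal H^*\setminus\{0\}$ is separating at $x$ iff $\langle w,A(x,y)\rangle\le0$ for all $y\in X$. It is regular iff there is $s>0$ such that $s\mu'\in\Lambda$ for all $\mu'\in C^*$ near $\mu$. We denote by $\Sigma$ the set of points of $K^0$ at which some separating multiplier is not regular.*

Thus $\Omega$ is the set of points of $K^0$ that have a separating multiplier. Regularity means $\mu\in int\,C^*$ when $C$ is closed, and $\mu\ne0$ when $C$ is open. The regular multipliers form a cone that is open in $\mathcal H^*$. They satisfy $\langle\mu,\cdot\rangle>0$ on $C_0$, so none of them lies in $L$.

The next statement restates the separation results of [18] in this setting.

**Proposition 2.2.** *We have $\Omega\setminus\Sigma\subseteq Sol\subseteq\Omega$. Each of (R1) and (R2) implies $\Sigma=\emptyset$.*

**Proof.** A regular multiplier is positive on $\mathcal H$, which gives the first inclusion. If $x\in Sol$, then $\mathcal E(x)$ is convex by (A2) and disjoint from $\mathcal H$ by (A1). A hyperplane that separates the two sets yields a separating multiplier.

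Under (R1), a multiplier $w\ne0$ with $\mu_i=0$ satisfies $\langle w,A(x,y)\rangle>0$ at the point $y$ given by (R1), so it is not separating. Under (R2), the projection $g(x,X)-D$ of $\mathcal E(x)$ has nonempty interior, and hence is a neighbourhood of $0$. So no multiplier $(0,\lambda)$ is separating. □

**Remark 2.2.** For open $C$, the Slater condition at every point of $K^0$ gives $\Sigma=\emptyset$. Condition (R1) is far more restrictive when $p\ge2$. If $x$ solves the scalar problem for $f_1$ alone, separation gives a multiplier with $\mu_2=0$. Then $x\in\Sigma$, and (R1) fails.

For $w\in\mathcal H^*$ we define the regularized dual function and the infeasibility measure
$$h(x,w):=\sup_{y\in X}\Big[\langle w,A(x,y)\rangle-\tfrac12\|y-x\|^2\Big],\qquad d(x):=dist(g(x,x),D).$$
A continuous concave function has a continuous affine majorant, so $h$ is finite. It is convex and lower semicontinuous in $w$, and $h(x,0)=0$. Taking $y=x$ gives
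$$h(x,w)\ge\langle\lambda,g(x,x)\rangle\ge-|w|\,d(x). \tag{2}$$
Finally, put
$$q(x,w):=h(x,w)+2|w|\,d(x),\qquad \sigma(x):=\min\{q(x,w):w\in\mathcal H^*,\ |w|=\delta_0\}.$$
By (2), $q(x,w)\ge|w|\,d(x)$.

**Proposition 2.3.** *For $w\in\mathcal H^*\setminus\{0\}$ and $s\ge1$,*
$$q(x,sw)\ge s\,q(x,w),\qquad h(x,sw)\le s^2q(x,w). \tag{3}$$
*Moreover, $q(x,w)=0$ iff $x\in K^0$ and $w$ is separating at $x$. In particular, $\sigma(x)=0$ iff $x\in\Omega$.*

**Proof.** The first inequality follows from convexity and $q(x,0)=0$. For $y':=x+(y-x)/s$, concavity gives
$$s\langle w,A(x,y)\rangle-\tfrac12\|y-x\|^2\le s^2\Big[\langle w,A(x,y')\rangle-\tfrac12\|y'-x\|^2\Big]-(s^2-s)\langle\lambda,g(x,x)\rangle .$$
By (2), the right-hand side is at most $s^2q(x,w)$.

If $q(x,w)=0$, then $d(x)=0$, and (3) gives $\langle w,A(x,y)\rangle\le\|y-x\|^2/(2s)$ for all $s\ge1$. Hence $w$ is separating. The converse is immediate. □

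## 3 Approximate saddle point conditions

Consider the regularized Lagrangian
$$\mathcal L(x;w,y):=-\langle w,A(x,y)\rangle+\tfrac12\|y-x\|^2,$$
and the functions
$$a(w):=2\sqrt{1+|w|^2},\qquad h_0(x,w):=h(x,w)+a(w)\,d(x),\qquad \phi(x):=\inf_{w\in M}h_0(x,w).$$
By (2) and (3), for $w\in M$,
$$h_0(x,w)\ge d(x),\qquad h_0(x,w)\ge\frac{|w|}{\delta_0}\,\sigma(x)\ge\sigma(x). \tag{4}$$

**Theorem 3.1.**

1. *If $\phi(x)=0$, then $x\in Sol$.*
2. *If $X$ is reflexive and $x\in K^0$, then*
$$\phi(x)=\sup_{y\in K(x)}\Big[\gamma(-f(x,y))-\tfrac12\|y-x\|^2\Big]. \tag{5}$$
3. *Suppose that $X$ is reflexive or that $x\notin\Sigma$. Then $x\in Sol$ iff $\phi(x)=0$. This holds iff, for every $\varepsilon>0$, there is $w\in M$ such that*
$$\mathcal L(x;w',x)\le0\le\mathcal L(x;w,y)+\varepsilon,\qquad\forall(w',y)\in\mathcal H^*\times X. \tag{6}$$

**Proof.** *1.* By (4), $x\in K^0$. Suppose that $y\in K(x)$ and $u:=-f(x,y)\in C_0$. For $w\in M$ and $t\in(0,1)$, concavity gives $\langle w,A(x,x+t(y-x))\rangle\ge t\gamma(u)$. Therefore $\phi(x)\ge t\gamma(u)-t^2\|y-x\|^2/2$. By (1), this is positive for small $t$, a contradiction.

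*2.* The function $y\mapsto\inf_{w\in M}(-\mathcal L(x;w,y))$ equals the bracket in (5) on $K(x)$, and equals $-\infty$ elsewhere. This gives "$\ge$".

Let $\beta<\phi(x)$. The sets $Y_w:=\{y:-\mathcal L(x;w,y)\ge\beta\}$, $w\in M$, are closed, convex and bounded, hence weakly compact. Suppose that finitely many of them have empty intersection. By the theorem of the alternative for concave inequalities [7], some convex combination $w$ of the corresponding multipliers satisfies $-\mathcal L(x;w,\cdot)\le\beta$. This contradicts $h(x,w)\ge\phi(x)$. So all the $Y_w$ have a common point, and the supremum in (5) is at least $\beta$.

*3.* Let $x\in Sol$. If $X$ is reflexive, (1) and (5) give $\phi(x)=0$. If $x\notin\Sigma$, Proposition 2.2 gives a regular separating multiplier. A multiple $w$ of it lies in $M$, and $h_0(x,w)=0$. The converse is part 1. Finally, the first inequality in (6) means $x\in K^0$, and the second means $h(x,w)\le\varepsilon$. □

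**Remark 3.1.** For $p=1$ and $\Lambda=[1,\infty)$, (5) is the usual regularized gap function [8, 13, 2]. For multiobjective optimization with $C=int\,\mathbb R^p_+$ and $e=(1,\dots,1)$, it is the regularized merit function of [22]. So $\phi$ is the natural term of comparison for error bounds.

For the differentiability results we add:

- **(A3)** $X$ is a Hilbert space, and $f,g$ are of class $C^k$ on $X\times X$, with $2\le k\le\infty$.

**Proposition 3.1.** *Assume (A3).*

1. *The supremum that defines $h$ is attained at a unique point $y(x,w)$, and $\|y(x,w)-x\|^2\le2h_0(x,w)$. Locally, $h$ is the restriction to $X\times\mathcal H^*$ of a $C^k$ function, and $\nabla_wh(x,w)=A(x,y(x,w))$.*
2. *The sets $\Omega$ and $\Sigma$ are closed.*
3. *If $x^*\in Sol\setminus\Sigma$, then $\phi(x)\le c\,\sigma(x)$ and $\phi(x)\le c\|x-x^*\|$ for all $x$ near $x^*$.*

**Proof.** *1.* We have $\nabla_y^2\mathcal L\ge I$. This gives existence and uniqueness, together with
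$$h(x,w)\ge\langle\lambda,g(x,x)\rangle+\tfrac12\|y(x,w)-x\|^2.$$
The bound follows from (2). By the implicit function theorem, the equation $\nabla_y\mathcal L=0$ has a local $C^{k-1}$ solution, which equals $y(x,w)$ when $w\in\mathcal H^*$. The derivative of the corresponding critical value is $-\nabla_{(x,w)}\mathcal L$ evaluated at that solution, which is $C^{k-1}$.

*2.* By part 1, $q$ is continuous. By Proposition 2.3, $\Omega$ and $\Sigma$ are the zero sets of the minima of $q(x,\cdot)$ over two compact sets. These are the multipliers of norm $\delta_0$, and the non-regular ones among them.

*3.* Suppose that $x_n\to x^*$ and $\phi(x_n)>n\sigma(x_n)$. Let $w_n$ attain $\sigma(x_n)$. We may assume that $w_n\to w^*$. Then $q(x^*,w^*)=\sigma(x^*)=0$, so $w^*$ is separating, and hence regular. Thus there is $s$ with $sw_n\in M$ for all large $n$, and necessarily $s\ge1$. By (3) and $\delta_0d\le\sigma$,
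$$\phi(x_n)\le s^2\sigma(x_n)+a(sw_n)\,d(x_n)\le c\,\sigma(x_n),$$
a contradiction. For the second bound, take $w\in M$ with $h_0(x^*,w)=0$, and note that $h_0(\cdot,w)$ is locally Lipschitz. □

## 4 A barrier gap function for a vector quasi-equilibrium problem

**Definition 4.1.** *A function $\Theta:X\to[0,+\infty)$ is a gap function for $VQEP$ iff its zero set is $Sol$.*

The restriction of such a function to $K^0$ is a gap function in the sense of [18]. Our construction uses a barrier and a penalty, both independent of $f$ and $g$.

Put $Z:=ri\,M\times(0,\infty)$, with points $z=(w,\tau)$. Let $E$ be the subspace parallel to the affine hull of $Z$, with elements $\omega=(\omega_w,\omega_\tau)$. Derivatives in $z$ are taken along $E$, and $L$ is identified with $L\times\{0\}$.

**Proposition 4.1.** *There is a convex $C^\infty$ function $F(z)=F_0(w)-\log\tau$ on $Z$, tending to $+\infty$ at every point of $rbd\,Z$, such that, for some constants $\nu$ and $c_j$,*
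$$(\nabla F[\omega])^2\le\nu\,\nabla^2F[\omega,\omega],\qquad |\nabla^jF[\omega,\dots,\omega]|\le c_j\big(\nabla^2F[\omega,\omega]\big)^{j/2}\quad(j\ge3). \tag{7}$$
*Every such $F$ has the following properties.*

1. *$G:=\exp(-F/\nu)$ is concave, and $\nabla F(z)[z'-z]\le\nu$ for all $z,z'\in Z$.*
2. *$dist(\omega,L)^2\le c\,\nabla^2F(z)[\omega,\omega]$ for all $\omega\in E$, with $c$ uniform for $z$ in a bounded subset of $Z$.*

**Proof.** We use the characteristic function of a cone, as in [10, 4]. Let $\mathcal C$ be the closed cone generated by $M\times\{1\}$. Let $\mathcal C^+$ be its positive polar within its linear span, and put $l:=\dim\mathcal C^+\ge1$. Using $l$-dimensional Lebesgue measure, define
$$\hat F(v):=\log\int_{\mathcal C^+}\exp(-\langle v,\zeta\rangle)\,d\zeta,\qquad F_0(w):=\hat F(w,1).$$
The function $\hat F$ is finite and smooth on $ri\,\mathcal C$. At $v\in rbd\,\mathcal C$, the integrand is constant along some direction of $\mathcal C^+$, so the integral diverges. Fatou's lemma then gives the boundary behaviour.

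The $j$-th derivative of $\hat F$ along a direction is the $j$-th cumulant of a log-concave random variable $Y$. In particular, $\hat F$ is convex. Borell's lemma [3] gives $\mathbb E|Y-\mathbb EY|^j\le c_j(\mathrm{Var}\,Y)^{j/2}$, and hence the second inequality in (7) for $\hat F$.

Differentiating the identity $\hat F(sv)=\hat F(v)-l\log s$ gives $\nabla^2\hat F(v)[v,\cdot]=-\nabla\hat F(v)$ and $\nabla^2\hat F(v)[v,v]=l$. The Cauchy–Schwarz inequality then yields the first inequality in (7), with constant $l$. Both inequalities survive restriction and the addition of $-\log\tau$, with $\nu=l+1$.

*1.* By (7), $\nabla^2G\le0$. Hence $0<G(z')\le G(z)(1-\nabla F(z)[z'-z]/\nu)$.

*2.* A positive multiple of $F$ is self-concordant. By the Dikin ellipsoid property [19, Theorem 2.1.1], there is $\delta>0$ such that $\nabla^2F(z)[\omega,\omega]\le\delta^2$ implies $z\pm\omega\in Z$. For bounded $z$, these vectors $\omega$ stay at a bounded distance from $L$. Otherwise their normalized components orthogonal to $L$ would accumulate at the direction of a line contained in $cl\,Z$ and orthogonal to $L$, which is impossible. The claim follows by homogeneity. □

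**Proposition 4.2.** *There is a convex, positively homogeneous $C^\infty$ function $P$ on $\mathbb R^m\times(0,\infty)$ such that $P(v,\tau)>\tau$ for $v\notin D$, and*
$$\max\{\tau,dist(v,D)\}\le P(v,\tau)\le\tau+dist(v,D),\qquad \|\nabla^jP(v,\tau)\|\le c_j\tau^{1-j}\quad(j\ge1). \tag{8}$$

**Proof.** Let $P_0(v,\tau):=\max\{\tau,dist(v,D)\}$ on $\mathbb R^{m+1}$. Let $\chi$ be an even $C^\infty$ probability density on $\mathbb R^{m+1}$ that is positive exactly on the open ball of radius $1/\sqrt2$. With $\zeta=(\zeta',\zeta'')$, set
$$P(v,\tau):=\int P_0((v,\tau)+\tau\zeta)\chi(\zeta)\,d\zeta=\tau+\int\big[dist(v+\tau\zeta',D)-\tau-\tau\zeta''\big]_+\chi(\zeta)\,d\zeta .$$
Convexity and homogeneity are clear. The lower bound is Jensen's inequality. The upper bound holds because $|\zeta'|+|\zeta''|\le1$ on the ball.

If $v\notin D$, let $\hat v$ be the unit vector pointing to $v$ from its projection on $D$. The last bracket is positive near $\zeta=(\hat v/2,-1/2)$, so $P(v,\tau)>\tau$.

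Finally, $P$ is obtained by putting $(\xi,s)=((v,\tau),\tau)$ in the integral of $P_0(\zeta)$ against the kernel $s^{-m-1}\chi((\zeta-\xi)/s)$. The derivatives of order $j\ge1$ of this kernel in $(\xi,s)$ have zero integral, are $O(s^{-m-1-j})$, and vanish for $|\zeta-\xi|>s$. Since $P_0$ is Lipschitz, the derivative bounds follow. □

Fix $F$ and $P$ as above and a number $\theta\in(0,1)$, and put $\kappa:=\theta/\nu$. Define
$$V(z):=\frac1{1+\exp(\kappa F(z))},\qquad \hat h(x,z):=h(x,w)+P\big(a(w)\,g(x,x),\tau\big),$$
$$\Psi(x):=\inf_{z\in Z}\frac{\hat h(x,z)}{V(z)}. \tag{9}$$
Direct differentiation and (7) give
$$\nabla V=-\kappa V(1-V)\nabla F,\qquad -\nabla^2V\ge\kappa(1-\theta)V(1-V)\nabla^2F. \tag{10}$$
In particular, $V$ is concave.

The function $(t,\tau)\mapsto P(tv,\tau)$ is convex. For fixed $\tau$ it is minimal at $t=0$, so it is nondecreasing in $t\ge0$. Hence the penalty term, and with it $\hat h(x,\cdot)$, is convex in $z$. By (2) and (8),
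$$h_0(x,w)\le\hat h(x,z)\le h_0(x,w)+\tau,\qquad \hat h(x,z)\ge\tfrac12P(a(w)g(x,x),\tau)\ge\tfrac\tau2. \tag{11}$$

**Remark 4.1.** By the transformation of [20],
$$\Psi(x)=\inf\{\alpha\hat h(x,z/\alpha):\ \alpha>0,\ z/\alpha\in Z,\ \alpha V(z/\alpha)\ge1\}.$$
This is a convex program in $p+m+2$ variables, whose feasible set does not depend on $x$. For $x\in K^0$, the penalty term equals $\tau$. If $M$ is polyhedral, $F_0$ can be the usual logarithmic barrier.

**Theorem 4.1.** *Fix $\bar z=(\bar w,\bar\tau)\in Z$ and put $\beta(x):=h_0(x,\bar w)+\bar\tau$. Then $\inf_Z\hat h(x,\cdot)=\phi(x)$, and*
$$\phi(x)\le\Psi(x)\le\frac{2\beta(x)^\theta}{V(\bar z)}\,\phi(x)^{1-\theta},\qquad\forall x\in X. \tag{12}$$
*Consequently, $\Psi$ is a gap function for $VQEP$ in each of the following cases:*

1. *$X$ is reflexive;*
2. *$X$ is any Banach space and $\Sigma=\emptyset$, which holds under (R1) or (R2).*

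**Proof.** Since $V<1$, (11) gives $\phi(x)\le\inf_Z\hat h(x,\cdot)\le\Psi(x)$.

For $w\in M$ and $t\in(0,1]$, the point $z_t:=(1-t)(w,0)+t\bar z$ lies in $Z$. By (11) and the convexity of $h_0(x,\cdot)$,
$$\hat h(x,z_t)\le h_0(x,w)+t\beta(x).$$
This proves that $\inf_Z\hat h(x,\cdot)=\phi(x)$.

Since $G$ is positive and concave, $G(z_t)\ge tG(\bar z)$. Therefore $1/V(z_t)=1+G(z_t)^{-\theta}\le t^{-\theta}/V(\bar z)$. Taking the infimum over $w$, we get
$$\Psi(x)\le t^{-\theta}\big(\phi(x)+t\beta(x)\big)/V(\bar z).$$
Choose $t=\phi(x)/\beta(x)$ if $\phi(x)>0$, and let $t\downarrow0$ otherwise. This proves (12). The remaining assertions follow from Theorem 3.1 and Proposition 2.2. □

Under (A3), $\Psi$ is an infimum of continuous functions, and so is upper semicontinuous. The next result shows that neither reflexivity nor the inclusion in (A1) can be dropped by using another formula in $h$ and $d$. It also shows that the second half of (A1) is necessary for upper semicontinuity.

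**Proposition 4.3.** *Here (A1) is not assumed. All the problems below satisfy (A2).*

1. *If $X$ is not reflexive, there are two scalar problems on $X$ with the same functions $h$ and $d$, one with $Sol=X$ and the other with $Sol=\emptyset$.*
2. *If $C_0+cl\,C\not\subseteq C_0$, there are two such problems on $\mathbb R^2$, with ordering cone $C$ and polynomial data.*
3. *If $C_0$ is not a countable union of closed sets, some problem on $\mathbb R^p$ with polynomial data has no upper semicontinuous gap function.*

**Proof.** Take $D=\mathbb R_+$ and write $t:=y-x$. In each case $d=0$.

*1.* Take $C=\mathbb R_+$, $f=-\ell(t)$ and $g=\ell(t)-\|t\|$, where $\ell\in X^*$ has norm one. Then $h(x,w)=\mu^2/2$, whatever $\ell$ is. If $\ell$ attains its norm, then $Sol=\emptyset$. If it does not, then $K(x)=\{x\}$ and $Sol=X$. Functionals of the second kind exist by James' theorem [14].

*2.* Let $u\in C_0$ and $v\in cl\,C$ with $u+v\notin C_0$, and let $g=t_1$. The choices $-f=t_1(u+v)$ and $-f=t_1(u+v)-t_2^2v$ give the same $h$. The first has $Sol=X$. The second has $Sol=\emptyset$, as $t=(1,1)$ shows.

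*3.* For $g=t_1$ and $-f=t_1x$, we have $X\setminus Sol=C_0$. The set where an upper semicontinuous function is positive is a countable union of closed sets. □

## 5 Differentiability of the gap function

Throughout this section we assume (A1)–(A3). We first locate the minimizers in (9).

**Proposition 5.1.** *Let $x_0\notin\Omega$. The infimum that defines $\Psi(x_0)$ is attained at some $z_0=(w_0,\tau_0)$. With $\varepsilon:=\hat h(x_0,z_0)>0$ and $V_0:=V(z_0)$,*
$$\phi(x_0)\le\varepsilon\le\frac{\phi(x_0)}{1-\theta},\qquad |w_0|\le\frac{\delta_0\,\varepsilon}{\sigma(x_0)},\qquad \frac{\kappa(1-V_0)}{c_1}\,\varepsilon\le\tau_0\le2\varepsilon, \tag{13}$$
*where $c_1$ is the constant in (8).*

**Proof.** We have $\sigma(x_0)>0$. By (4) and (11), $\hat h(x_0,\cdot)$ is coercive and bounded away from zero. Also $V<1$, and $V$ tends to zero on $rbd\,Z$. Hence a minimizer exists. The same two inequalities give $\phi(x_0)\le\varepsilon$, the bound on $w_0$, and $\tau_0\le2\varepsilon$.

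By (10), the stationarity condition at $z_0$ is
$$\nabla_z\hat h(x_0,z_0)=\frac{\varepsilon}{V_0}\nabla V(z_0)=-\varepsilon\kappa(1-V_0)\nabla F(z_0). \tag{14}$$
Convexity and part 1 of Proposition 4.1 give $\hat h(x_0,z)\ge(1-\theta)\varepsilon$ for all $z\in Z$. Hence $\phi(x_0)\ge(1-\theta)\varepsilon$. The $\tau$-component of (14) reads $\partial_\tau P=\varepsilon\kappa(1-V_0)/\tau_0$, and $|\partial_\tau P|\le c_1$. This gives the lower bound on $\tau_0$. □

We also need a quantitative form of the implicit function theorem.

**Proposition 5.2.** *Let $J(\zeta,u)$ be of class $C^n$, $n\ge2$, near the origin of a product of Hilbert spaces. Suppose that $\nabla_uJ(0)=0$ and that $\nabla^2_uJ(0)$ is invertible. Let $u(\zeta)$ be the local solution of $\nabla_uJ=0$. Then $R(\zeta):=J(\zeta,u(\zeta))$ is of class $C^n$, and $\nabla R(0)=\nabla_\zeta J(0)$.*

*Moreover, the derivatives of $R$ at $0$ of orders $1,\dots,n$ are bounded in terms of $n$, the norm of $\nabla_u^2J(0)^{-1}$, and the norms of the partial derivatives of $J$ at $0$ of orders $1,\dots,n$ other than $\nabla^2_uJ(0)$.*

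**Proof.** The map $u(\cdot)$ is $C^{n-1}$ and $\nabla R(\zeta)=\nabla_\zeta J(\zeta,u(\zeta))$, so $R$ is $C^n$.

Differentiate the identity $\nabla_uJ(\zeta,u(\zeta))=0$ at the origin $j$ times, with $1\le j\le n-1$. The operator $\nabla_u^2J(0)$ occurs only in the term $\nabla^2_uJ(0)\nabla^ju(0)$. All other terms involve only the other partial derivatives of $J$ and derivatives of $u$ of lower order. This bounds $\nabla^ju(0)$ by induction. Differentiating the formula for $\nabla R$ completes the proof. □

**Theorem 5.1.** *Assume (A1)–(A3). Then $\Psi$ is a gap function for $VQEP$, and the following hold.*

1. *$\Psi$ is of class $C^k$ on $X\setminus\Omega$.*
2. *For every $x^*\in Sol\setminus\Sigma$ and every integer $n$ with $1\le n\le k$, there are a neighbourhood $U$ of $x^*$ and a constant $c$ such that*
$$\|\nabla^j\Psi(x)\|\le c\,\Psi(x)\,\phi(x)^{-j},\qquad\forall x\in U\setminus Sol,\quad 1\le j\le n. \tag{15}$$
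3. *For such $n$ and every $r>n/(1-\theta)$, the gap function $\Psi^r$ is of class $C^n$ on $X\setminus\Sigma$. The gap function $\exp(-1/\Psi)$, extended by $0$ on $Sol$, is of class $C^k$ on $X\setminus\Sigma$.*

**Proof.** The first assertion is contained in Theorem 4.1. In parts 2 and 3 the case $n=1$ follows from the estimate (15) for $n=2$, so we prove (15) for $n\ge2$.

*1.* Fix $x_0\notin\Omega$, take $z_0,\varepsilon,V_0$ from Proposition 5.1, and put $y_0:=y(x_0,w_0)$. Equip $E$ with the Hilbert norm
$$\|\omega\|_0^2:=\nabla^2F(z_0)[\omega,\omega]+|\omega|^2 .$$
We rescale the variables by
$$x=x_0+\varepsilon\xi,\qquad y=y_0+\sqrt\varepsilon\,\eta,\qquad z=z_0+\omega,\qquad t=(1+\rho)\Psi(x_0).$$
Since $\Psi(x_0)=\varepsilon/V_0$, the function $\varepsilon^{-1}[-\mathcal L+P-tV]$ becomes
$$J(\xi,\rho,\eta,\omega):=-\frac{\mathcal L(x;w,y)}{\varepsilon}+\frac{P(a(w)g(x,x),\tau)}{\varepsilon}-(1+\rho)\frac{V(z)}{V_0}. \tag{16}$$
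For $\rho>-1$, it is concave in $\eta$ and convex in $\omega$. We have $J(0)=0$ and $\partial_\rho J(0)=-1$. With $u:=(\eta,\omega)$, Proposition 3.1 and (14) give $\nabla_uJ(0)=0$. Moreover,
$$\nabla_u^2J(0)=\begin{pmatrix}-S&B\\ B^*&Q\end{pmatrix},\qquad S\ge I,\qquad B\omega=\varepsilon^{-1/2}\,\nabla_yA(x_0,y_0)^*\omega_w .$$
The form $Q$ is the sum of the positive semidefinite Hessians of the last two terms of (16). By (10),
$$\langle Q\omega,\omega\rangle\ge\kappa(1-\theta)(1-V_0)\,\nabla^2F(z_0)[\omega,\omega]. \tag{17}$$

We claim that, for some $\delta>0$,
$$\langle Q\omega,\omega\rangle+\|B\omega\|^2\ge\delta\|\omega\|_0^2,\qquad\forall\omega\in E. \tag{18}$$
Since $E$ is finite-dimensional, it suffices to show that the left-hand side cannot vanish at some $\omega\ne0$. Suppose that it does. By (17) and Proposition 4.1, $\omega\in L$. Then $\langle\omega_w,A(x_0,\cdot)\rangle$ is affine by (A2), and it is constant because $B\omega=0$. There are two cases.

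- If $x_0\in K^0$, evaluating at $y=x_0$ and using $\pm\omega_w\in\mathcal H^*$ shows that the constant is zero. So $\omega_w$ is separating, contrary to $x_0\notin\Omega$.
- If $x_0\notin K^0$, the convex function $\pi(s):=P(s\,g(x_0,x_0),\tau_0)$ satisfies $\pi(s)>\pi(0)$ for $s>0$. Hence $\pi'>0$ on $(0,\infty)$, and $\varepsilon\langle Q\omega,\omega\rangle\ge\pi'(a(w_0))\,\nabla^2a(w_0)[\omega_w,\omega_w]>0$, again a contradiction.

This proves (18).

Now let $\nabla_u^2J(0)u=(b_1,b_2)=:b$. Then
$$\langle S\eta,\eta\rangle+\langle Q\omega,\omega\rangle=\langle b_2,\omega\rangle-\langle b_1,\eta\rangle\le\|b\|\,\|u\|,\qquad \|B\omega\|\le\|b\|+\|S\|\,\|\eta\| .$$
Together with (18), these give
$$\|\eta\|^2+\delta\|\omega\|_0^2\le(1+2\|S\|^2)\|b\|\,\|u\|+2\|b\|^2.$$
So the self-adjoint operator $\nabla^2_uJ(0)$ is invertible, and the norm of its inverse is bounded in terms of $\delta$ and $\|S\|$ alone.

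Apply Proposition 5.2 with $\zeta=(\xi,\rho)$. A critical point of a concave–convex function is a saddle point, so
$$\varepsilon R(\xi,\rho)=\min_{z\in Z}\,[\hat h(x,z)-tV(z)].$$
When this minimum is zero, $\Psi(x)=t$. Since $R(0)=0$ and $\partial_\rho R(0)=-1$, the equation $R=0$ has a local $C^k$ solution $\rho(\xi)$. Thus
$$\Psi(x_0+\varepsilon\xi)=(1+\rho(\xi))\,\Psi(x_0), \tag{19}$$
which proves part 1.

*2.* Choose $U$ disjoint from $\Sigma$, so that $U\cap\Omega=U\cap Sol$. We shrink $U$ when needed. We show that all the bounds in part 1 are uniform for $x_0\in U\setminus Sol$.

By (13) and part 3 of Proposition 3.1, $\varepsilon\to0$ as $x_0\to x^*$, and $w_0$ remains bounded. So we may assume that $\varepsilon\le1$ and that $z_0$ lies in a fixed bounded set. The convex function $F$ is bounded below on that set, so $1-V_0\ge1/c$. Hence
$$\varepsilon/c\le\tau_0\le2\varepsilon,\qquad |\omega|\le\|\omega\|_0,\qquad |\omega_\tau|\le\tau_0\|\omega\|_0\le2\varepsilon\|\omega\|_0. \tag{20}$$
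Also $\|y_0-x_0\|^2\le2\varepsilon$, so $(x_0,y_0)\to(x^*,x^*)$. The derivatives of $A$ up to order $n$ at $(x_0,y_0)$ and $(x_0,x_0)$ are therefore bounded. We now examine the derivatives at the origin of the three terms of (16).

The first term is affine in $\omega$. A derivative of it taken $i$ times in $\xi$ and $j$ times in $\eta$ is a bounded quantity multiplied by $\varepsilon^{i+j/2-1}$. So the only derivatives that may be unbounded are $\nabla_\eta$, $\nabla_\omega$ and $\nabla_\eta\nabla_\omega$. These do no harm, because $\nabla_uJ(0)=0$ and the mixed derivative is a block of $\nabla_u^2J(0)$. In particular, $\|S\|\le c$.

By homogeneity, the second term equals
$$a(w)\,P\Big(\frac{g(x,x)}\varepsilon,\ \frac{\tau}{\varepsilon\,a(w)}\Big).$$
By (20), both arguments of $P$ have bounded derivatives of orders $1,\dots,n$ in $(\xi,\omega)$, and the second argument is bounded away from zero. By (11), the value of this factor $P$ at the origin is at most $1$. So (8) shows that the second term has bounded derivatives.

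For the third term, (7) and polarization bound the derivatives of $F$ of orders $1,\dots,n$ in the norm $\|\cdot\|_0$. Each derivative of the function $s\mapsto(1+\exp(\kappa s))^{-1}$ is bounded by a constant times the function itself. Hence $\nabla^jV(z_0)/V_0$ is bounded.

It remains to make $\delta$ uniform. The map $\nabla_yA(x^*,x^*)^*$ is injective on $L$. Indeed, a nonzero element $w$ of its kernel in $L$ would satisfy $\langle w,A(x^*,\cdot)\rangle\equiv0$, and so would be a non-regular separating multiplier at $x^*$. Therefore
$$|\omega|\le c\big(dist(\omega,L)+\|\nabla_yA(x_0,y_0)^*\omega_w\|\big),\qquad\forall\omega\in E,$$
first with $(x^*,x^*)$ in place of $(x_0,y_0)$, and then for all nearby points by continuity. Combining this with $\varepsilon\le1$, (17) and part 2 of Proposition 4.1 gives (18) with a uniform $\delta$.

Proposition 5.2 now bounds the derivatives of $R$ at the origin uniformly. Since $\partial_\rho R(0)=-1$, the derivatives of $\rho(\cdot)$ at $0$ up to order $n$ are uniformly bounded too. By (19), $\|\nabla^j\Psi(x_0)\|\le c\,\Psi(x_0)\varepsilon^{-j}$. Since $\varepsilon\ge\phi(x_0)$, we obtain (15).

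*3.* By part 1 and Proposition 2.2, it is enough to work on an open neighbourhood $U$ as in part 2. Put $\alpha:=r(1-\theta)>n$ and $\Theta:=\Psi^r$. By (15), the chain rule and (12),
$$\|\nabla^j\Theta(x)\|\le c\,\Psi(x)^r\phi(x)^{-j}\le c\,\phi(x)^{\alpha-j},\qquad x\in U\setminus Sol,\quad 0\le j\le n. \tag{21}$$
Extend each $\nabla^j\Theta$ by zero on $U\cap Sol$. At every $\bar x\in U\cap Sol$, Proposition 3.1 gives $\phi(x)=O(\|x-\bar x\|)$. By (21), the extensions are continuous at $\bar x$ for $j\le n$. For $j<n$ they are $o(\|x-\bar x\|)$, and so have derivative zero at $\bar x$. Hence $\Theta$ is $C^n$ on $U$.

For $\Theta=\exp(-1/\Psi)$, (15) gives $\|\nabla^j\Theta\|\le c\exp(-1/\Psi)\,\Psi^{-j}\phi^{-j}$ near $x^*$. So (21) holds for every $r$, and the same argument applies for every $n\le k$. □

**Corollary 5.1.** *Assume (A1)–(A3) and $\Sigma=\emptyset$. The last condition holds under (R1), under (R2), and when $C$ is open and the Slater condition holds at every point of $K^0$.*

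*For every integer $n$ with $1\le n\le k$, every $r>n$ and every $\theta\in(0,1-n/r)$, the function $\Psi^r$ is a gap function of class $C^n$ on the whole of $X$, and $\Psi^r\ge\phi^r$. In particular, wherever an error bound $dist(x,Sol)\le c\,\phi(x)^\beta$ holds with $\beta>0$, we also have $dist(x,Sol)\le c\,(\Psi(x)^r)^{\beta/r}$.*

*This applies to $QVVI$ and $QMVVI$ whenever their data satisfy these assumptions.*

**Proposition 5.3.**

1. *The condition $r>n$ cannot be relaxed to $r=n$. For every $n\ge1$, there is a linear problem in $\mathbb R^3$, with $\Sigma=\emptyset$, such that no $C^n$ function that vanishes on $Sol$ is bounded below by $c\,\phi^n$ on $K^0$ near the origin.*
2. *Let $x^*\in\Sigma\setminus Sol$. There is a problem satisfying (A1)–(A3), with the same $f(x^*,\cdot)$ and $g(x^*,\cdot)$, for which no gap function is continuous at $x^*$.*

**Proof.** *1.* Let $K=\{y:\langle a_i,y\rangle\ge0,\ i=1,\dots,p\}$ be a solid pointed cone in $\mathbb R^3$ with $p=n+2$ facets. Take $C=int\,\mathbb R^p_+$, $D=\mathbb R^p_+$, $f_i=\langle a_i,y-x\rangle$ and $g_i=\langle a_i,y\rangle$. The Slater condition holds, and $Sol$ is the boundary of $K$.

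For $v\in int\,K$, taking $y=0$ in (5) gives $\phi(tv)\ge ct$ for small $t>0$. Let $\Theta$ be $C^n$ and vanish on $Sol$. Its Taylor polynomial of degree $n$ at the origin vanishes on each facet, and hence on $n+2$ distinct planes. So this polynomial is zero, and $\Theta(tv)=o(t^n)$.

*2.* Let $w$ be separating at $x^*$. Then $\langle w,A(x^*,\cdot)\rangle$ has value and derivative zero at $x^*$. Choose $w'=(\mu',0)$ with $\mu'\in\Lambda$, a vector $b$ with $\langle w,b\rangle=1$, and $\delta>0$ with $\delta|\langle w',b\rangle|<1$. Let $\ell$ be the derivative of $\langle w',A(x^*,\cdot)\rangle$ at $x^*$. Define
$$\tilde A(x,y):=A(x^*,x^*+y-x)-\alpha(x)\,\ell(y-x)\,b,\qquad \alpha(x):=\frac{\delta\|x-x^*\|^2}{1+\|x-x^*\|^2}.$$
These data satisfy (A2) and (A3), every point is feasible, and $\tilde A(x^*,\cdot)=A(x^*,\cdot)$.

For $x\ne x^*$, put $s:=\alpha(x)/(1-\alpha(x)\langle w',b\rangle)>0$. The concave function $\langle w+sw',\tilde A(x,\cdot)\rangle$ has value and derivative zero at $x$, so it is nonpositive. Since $w+sw'$ is positive on $\mathcal H$, the point $x$ is a solution. The solution set is therefore $X\setminus\{x^*\}$, and the claim follows. □

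**Example 5.1.** Let $X=\mathbb R^2$, $D=\mathbb R^2_+$, $f(x,y)=y-x$, $g(x,y)=y$ and $e=(1,1)$. Then $K^0=\mathbb R^2_+$, the set $\Omega$ is the boundary of $\mathbb R^2_+$, and
$$h(x,w)=\langle\lambda,x\rangle+\tfrac12|\lambda-\mu|^2 .$$

First let $C=\mathbb R^2_+$. Then $Sol=\{0\}$, while $\psi$ vanishes on both half-axes and so is not a gap function. By (5), $\phi(x)=x_1+x_2-|x|^2/2$ on $[0,1]^2$. On $K^0$, the gap function of Theorem 4.1 is
$$\Psi(x)=\inf_{\mu_i>1,\ \lambda_i>0,\ \tau>0}\Big(1+\big[(\mu_1-1)(\mu_2-1)\lambda_1\lambda_2\tau\big]^{-\theta/5}\Big)\Big(\langle\lambda,x\rangle+\tfrac12|\lambda-\mu|^2+\tau\Big).$$

Now let $C=int\,\mathbb R^2_+$. Then $Sol=\Omega$ and $\Sigma=\emptyset$. For $s:=\min\{x_1,x_2\}\in[0,1/2]$, (5) gives $\phi(x)=s-s^2$. So every positive power of $\phi$ fails to be differentiable at the diagonal points with $0<s<1/2$. The function $\Psi$ is obtained by replacing the weight above with
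$$1+\big[\mu_1\mu_2(\mu_1+\mu_2-1)\lambda_1\lambda_2\tau\big]^{-\theta/6},$$
where now $\mu_i>0$ and $\mu_1+\mu_2>1$. For $\theta<1/3$, $\Psi^3$ is a $C^2$ gap function on $\mathbb R^2$, and $\exp(-1/\Psi)$ is a $C^\infty$ one.

We make no claim of differentiability at points of $\Sigma$, and for Pareto solutions this set is often nonempty (Remark 2.2). Conditions under which the stationary points of $\Psi^r$ solve $VQEP$ remain to be studied.

## References

[1] Benson, H.P. (1978) Existence of efficient solutions for vector maximization problems, *Journal of Optimization Theory and Applications*, Vol. 26, pp. 569-580;

[2] Bigi, G. and Passacantando, M. (2016) Gap functions for quasi-equilibria, *Journal of Global Optimization*, Vol. 66, pp. 791-810;

[3] Borell, C. (1974) Convex measures on locally convex spaces, *Arkiv för Matematik*, Vol. 12, pp. 239-252;

[4] Bubeck, S. and Eldan, R. (2019) The entropic barrier: exponential families, log-concave geometry, and self-concordance, *Mathematics of Operations Research*, Vol. 44, pp. 264-276;

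[5] Charitha, C. and Dutta, J. (2010) Regularized gap functions and error bounds for vector variational inequalities, *Pacific Journal of Optimization*, Vol. 6, pp. 497-510;

[6] Chen, L., Xiao, Q., Fukuda, E.H., Chen, X., Yuan, K. and Chen, T. (2025) Efficient first-order optimization on the Pareto set for multi-objective learning under preference guidance, arXiv:2504.02854;

[7] Fan, K., Glicksberg, I. and Hoffman, A.J. (1957) Systems of inequalities involving convex functions, *Proceedings of the American Mathematical Society*, Vol. 8, pp. 617-622;

[8] Fukushima, M. (1992) Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, *Mathematical Programming*, Vol. 53, pp. 99-110;

[9] Giannessi, F. (1995) Separation of sets and gap functions for quasi-variational inequalities, in *Variational Inequalities and Network Equilibrium Problems*, F. Giannessi and A. Maugeri (eds.), Plenum, pp. 101-121;

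[10] Güler, O. (1996) Barrier functions in interior point methods, *Mathematics of Operations Research*, Vol. 21, pp. 860-885;

[11] Guu, S.-M. and Li, J. (2014) Vector quasi-equilibrium problems: separation, saddle points and error bounds for the solution set, *Journal of Global Optimization*, Vol. 58, pp. 751-767;

[12] Han, Y. (2026) Directional derivatives and error bounds of merit functions in vector optimization, arXiv:2607.18781;

[13] Harms, N., Kanzow, C. and Stein, O. (2014) Smoothness properties of a regularized gap function for quasi-variational inequalities, *Optimization Methods and Software*, Vol. 29, pp. 720-750;

[14] James, R.C. (1964) Characterizations of reflexivity, *Studia Mathematica*, Vol. 23, pp. 205-216;

[15] Karmarkar, N. (1984) A new polynomial-time algorithm for linear programming, *Combinatorica*, Vol. 4, pp. 373-395;

[16] Li, S.J., Teo, K.L., Yang, X.Q. and Wu, S.Y. (2006) Gap functions and existence of solutions to generalized vector quasi-equilibrium problems, *Journal of Global Optimization*, Vol. 34, pp. 427-440;

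[17] Mastroeni, G. (2003) Gap functions for equilibrium problems, *Journal of Global Optimization*, Vol. 27, pp. 411-426;

[18] Mastroeni, G., Panicucci, B., Passacantando, M. and Yao, J.-C. (2009) A separation approach to vector quasi-equilibrium problems: saddle point and gap function, *Taiwanese Journal of Mathematics*, Vol. 13, pp. 657-673;

[19] Nesterov, Yu. and Nemirovskii, A. (1994) *Interior-point polynomial algorithms in convex programming*, SIAM, Philadelphia;

[20] Schaible, S. (1974) Parameter-free convex equivalent and dual programs of fractional programming problems, *Zeitschrift für Operations Research*, Vol. 18, pp. 187-196;

[21] Stein, E.M. (1970) *Singular integrals and differentiability properties of functions*, Princeton University Press, Princeton;

[22] Tanabe, H., Fukuda, E.H. and Yamashita, N. (2020) New merit functions for multiobjective optimization and their properties, arXiv:2010.09333;

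[23] Thibault, L. (1997) Sequential convex subdifferential calculus and sequential Lagrange multipliers, *SIAM Journal on Control and Optimization*, Vol. 35, pp. 1434-1444.
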